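# Exact Global Minimax Risk in Growing Replicated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Wu found the exact minimax risk for the edge contrast of a degree-balanced block model, observed through $n$ independent networks of fixed size $M$. We determine the exact risk as $M\to\infty$, for every number of networks, including one. Their sixth-order formula remains correct if and only if $n/M\to\infty$. When $n$ is proportional to $M$, figure-eight motifs of all sizes carry information, and the constant is the value of a bounded-normal problem cut off at the label-recovery threshold. When $n=o(M)$, the risk has order $1/M$. If at least a third of the vertices are active, a fixed number of networks, necessarily at least five, attains the same constant as any larger number that is $o(M)$. The lower bounds rest on the exact order-$1/M$ asymptotics of the squared Hellinger distance between two block proportions, valid up to the information-theoretic threshold.

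## 1 Introduction

Near nonidentification, the first informative term of the likelihood can determine the global minimax risk. This principle treats the law of one observation as fixed. If each observation grows in dimension, infinitely many terms can contribute at the same order. We study how far the principle extends in the network model of Yang and Wu [20], who leave growing networks open.

The model has edge density $p$ and two opposed blocks, which together contain a fraction $1/\lambda$ of the vertices. Here $\lambda$ lies in an interval $\Lambda$ of length $L$. Let $\mathcal R_{n,M}$ be the minimax squared-error risk for the edge contrast, and let $\bar\sigma^2$ be the largest admissible value of $p(1-p)$. For compact $\Lambda'$ and standard normal $\xi$, put
$$
\mathsf r(J,\Lambda')=\inf_d\sup_{\lambda\in\Lambda'}\mathbb E\{d(\sqrt J\lambda+\xi)-\lambda\}^2,\qquad
K_6=\sup_{z>0}z^{-5/3}\,\mathsf r(1,[0,z]),
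$$
with $\mathsf r(J,\varnothing)=0$. Theorem 6.3 of [20] states that, for fixed $M\ge5$ and $n\to\infty$,
$$
\mathcal R_{n,M}\sim\mathcal R^{\bowtie}_{n,M}:=4\bar\sigma^2K_6L^{5/3}\Big\{15n\binom M5\Big\}^{-1/6}.\tag{1}
$$
The factor $15\binom M5$ counts bowties, that is, pairs of triangles with one common vertex.

We find the exact risk in every regime with $M\to\infty$. For $\Lambda\subset(1,3]$, which includes the numerical example of [20], there is an integer $n_0\ge5$ such that
$$
\mathcal R_{n,M}\sim
\begin{cases}
\bar\sigma^2L^2/M,& n_0\le n=o(M),\\[2pt]
\dfrac{4\bar\sigma^2}{M}\displaystyle\sup_{0<s<1}s\,\mathsf r\Big(\frac{\gamma s^6}{8(1-s)^2},\Lambda\Big),& n/M\to\gamma\in(0,\infty),\\[8pt]
\mathcal R^{\bowtie}_{n,M},& n/M\to\infty .
\end{cases}
$$
For $n<n_0$ the constant is strictly larger than in the first line, and is the value of an explicit Gaussian sequence problem. For general $\Lambda$, the constants also involve the recovery threshold.

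### 1.1 Relation to existing work

Castillo and Orbanz [4] proved that a connectivity parameter of a single block model has uniform risk of order $1/M$. They use known proportions and do not determine the constant. Le Minh [13] studies how many sparse contextual networks are needed for consistent estimation at the recovery boundary. Rush et al. [16] give low-degree bounds for testing between two planted models. Our question is the leading constant of the global risk, jointly in $n$ and $M$.

Log-normal limits of subcritical likelihood ratios go back to [1]. See [3] for two-block graphs, [8] for Gaussian noise up to the recovery threshold, and [5] for non-Gaussian noise under a second-moment condition. In our model this limit does not depend on $\lambda$. We need the next term, with uniform integrability, because about $M$ networks accumulate it.

We use the replica formula [12] and its proof in [7], and we adapt several known devices: channel universality [11], conditioned second moments [15], the comparison of low-degree and low-overlap norms [2], Talagrand's lower-tail argument for spin glasses [19], and validation of weak recovery on held-out data [6]. The profile coordinates, expansion (2) and the triangle–bowtie estimator come from [20].

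### 1.2 Paper outline and notation

Section 2 gives the model and Section 3 its Gaussian limits. Section 4 states the global theorem, and Section 5 evaluates its constants. The proofs are in the Supplement that follows.

Constants $c,C>0$ do not depend on $n$ or $M$. Variables denoted by $\xi$, with or without indices or primes, are independent standard normals. For an edge set $F$, write $V(F)$ for its nonisolated vertices and $\operatorname{ex}(F)=|F|-|V(F)|$ for its excess. Call $F$ *even* if all its degrees are even. A *figure-eight* consists of two cycles with exactly one common vertex.

## 2 Model settings and the recovery threshold

In each network, independent labels $Z_1,\dots,Z_M$ equal $\pm1$ with probability $1/(2\lambda)$ each, and $0$ otherwise. Put $X_i=\sqrt\lambda Z_i$. Given the labels, the edges are independent and
$$
A_{ij}\sim\operatorname{Bernoulli}(p+vX_iX_j).
$$
We observe $n$ independent copies of $A$ and estimate $\tau=2\lambda v$. As in [20], the parameter $(p,v,\lambda)$ ranges over
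$$
\Xi=[p_-,p_+]\times[-v_{\max},v_{\max}]\times\Lambda,\qquad\Lambda=[\lambda_-,\lambda_+],
$$
where $1<\lambda_-<\lambda_+$ and $0<\lambda_+v_{\max}<\min(p_-,1-p_+)$. Thus $\mathcal R_{n,M}=\inf_{\hat\tau}\sup_\Xi\mathbb E(\hat\tau-\tau)^2$. Throughout,
$$
\sigma^2=p(1-p),\quad b=v/\sigma,\quad h=\sqrt M\,b,\quad s=h^2,\qquad\text{so that}\quad\sqrt M\,\tau=2\sigma h\lambda .
$$

Let $P_0$ be the law of one network at $v=0$. The products $Y_F=\prod_{e\in F}Y_e$, where $Y_e=(A_e-p)/\sigma$, are orthonormal under $P_0$. Let $\mathbb E_x$ average over an independent copy $x$ of $X$. Since $X_i$ is symmetric and $\mathbb EX_i^{2k}=\lambda^{k-1}$ for $k\ge1$, the likelihood ratio of one network is
$$
\mathcal L_\lambda=\mathbb E_x\ell(x)=\sum_{F\text{ even}}b^{|F|}\lambda^{\operatorname{ex}(F)}Y_F,\qquad
\ell(x)=\prod_{i<j}(1+bx_ix_jY_{ij}).\tag{2}
$$

Let $\psi_\lambda(r)$ be the Kullback–Leibler divergence of the law of $\sqrt rX_1+\xi$ from $N(0,1)$. Define
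$$
s_c(\lambda)=\inf_{r>0}\frac{r^2}{4\psi_\lambda(r)},\qquad
\Lambda_s=\{\lambda\in\Lambda:s\le s_c(\lambda)\},\qquad
\mathcal U=\{(h,\lambda):\lambda\in\Lambda_{h^2}\}.
$$
The number $s_c(\lambda)$ is the reconstruction threshold of [8]. Let $\mathcal U^\circ$ be the part of $\mathcal U$ where $h^2<s_c(\lambda)$.

**Lemma 2.1.** *The set $\mathcal U$ is compact, and*
$$
\min(1,3/\lambda)\le s_c(\lambda)\le\min\{1,\,4\lambda^{-1}\log(2e\lambda)\}.
$$

In particular, $\mathcal U=[-1,1]\times\Lambda$ when $\lambda_+\le3$.

## 3 Figure-eights and local Gaussian limits

The number of figure-eights with $k\ge6$ edges is
$$
N_k=\frac{k-5}{8}\,M(M-1)\cdots(M-k+2).
$$
By (2), they contribute about $\mathcal I(s)/M$ to the squared norm of $\partial_\lambda\mathcal L_\lambda$, where
$$
\mathcal I(s)=\sum_{k\ge6}\frac{k-5}8s^k=\frac{s^6}{8(1-s)^2}.
$$
The next theorem shows that this is all the information about $\lambda$ below the threshold.

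**Theorem 3.1 (Subcritical information).** *Fix $p$ and a finite set $\Lambda'\subset\Lambda$. Let $M\to\infty$ and $h\to h_0$, where $h_0^2<s_c(\lambda)$ for all $\lambda\in\Lambda'$.*

*(a) Under $P_0$, jointly over finitely many choices of $h$ and $\lambda$,*
$$
\mathcal L_\lambda\Rightarrow\mathcal L^\infty=\exp\sum_{k\ge3}\Big(\frac{h_0^k\xi_k}{\sqrt{2k}}-\frac{h_0^{2k}}{4k}\Big).
$$

*(b) If $h\ne0$, with $h_0=0$ allowed, then for distinct $\lambda,\lambda'\in\Lambda'$,*
$$
\mathbb E_0\big(\sqrt{\mathcal L_\lambda}-\sqrt{\mathcal L_{\lambda'}}\big)^2\sim\frac{(\lambda-\lambda')^2\,\mathcal I(s)}{4M}.
$$

*(c) If also $n\to\infty$ and $n\mathcal I(s)/M\to J<\infty$, then under $\lambda'$ the log-likelihood ratios of $n$ networks converge jointly to $(\lambda-\lambda')\sqrt J\xi-(\lambda-\lambda')^2J/2$, $\lambda\in\Lambda'$.*

The limit in (c) is the experiment that defines $\mathsf r(J,\Lambda')$. No bound on $\mathbb E_0\mathcal L_\lambda^2$ is assumed.

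## 4 Exact global risk and its attainment

### 4.1 The limit problem and the main theorem

Let $M\to\infty$, $n\to\nu\in\{1,2,\dots,\infty\}$ and $n/M\to\gamma\in[0,\infty]$. Every sequence with $M\to\infty$ has such a subsequence. For $\gamma<\infty$, consider the observations
$$
U_k=h^k+\sqrt{2k/\nu}\;\xi_k\quad(k\ge3),\qquad
W_k=\sqrt{\gamma(k-5)/8}\;\lambda h^k+\xi_k'\quad(k\ge6),\tag{3}
$$
and define
$$
G(\nu,\gamma)=\inf_d\sup_{(h,\lambda)\in\mathcal U}\mathbb E\{d(U,W)-h\lambda\}^2 .
$$

**Theorem 4.1 (Exact global minimax risk).** *If $\gamma<\infty$, then $M\mathcal R_{n,M}\to4\bar\sigma^2G(\nu,\gamma)$. If $\gamma=\infty$, then $\mathcal R_{n,M}\sim\mathcal R^{\bowtie}_{n,M}$.*

When the number of networks diverges, the constant reduces to a scalar problem.

**Proposition 4.2.** *For $0\le\gamma<\infty$,*
$$
G(\infty,\gamma)=\sup_{0<s<1}s\,\mathsf r\{\gamma\mathcal I(s),\Lambda_s\}.
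$$

The restriction to $\Lambda_s$ cannot be dropped. Lemma 2.1 and the zero rule give $G(\infty,0)\le4\lambda_+\log(2e\lambda_+)$. For fixed $\lambda_-$ and large $\lambda_+$, this is far below the unrestricted value $L^2/4$.

### 4.2 An attaining estimator

Let $\hat p$ be the pooled edge density, projected onto $[p_-,p_+]$, and put $\hat\sigma^2=\hat p(1-\hat p)$. For a graph $H$ with $N_H$ copies in the complete graph, let $\hat m_H$ be the average of $\prod_{e\in F}(A_e-\hat p)$ over these copies $F$ and over the networks. Set
$$
\hat U_k=(\sqrt M/\hat\sigma)^k\hat m_{C_k},\qquad
\hat W_k=\hat\sigma^{-k}\sqrt{n/N_k}\sum_HN_H\hat m_H ,
$$
where $C_k$ is the $k$-cycle and $H$ ranges over the types of figure-eights with $k$ edges.

For $\gamma<\infty$ we combine three candidates.

- The local candidate is $\hat\tau^L=2\hat\sigma M^{-1/2}d(\hat U,\hat W)$. Here $d$ is a nearly minimax rule for (3) that is bounded, continuous and depends on finitely many coordinates.
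- The intermediate candidate $\hat\tau^I$ uses partially recovered labels. It comes with an observable event $\mathcal A$ on which it is accurate (Lemma S3.3).
- The outer candidate $\hat\tau^O$ is a least-squares estimator (Lemma S3.2).

If $\sqrt M|\hat\tau^O|>B$, report $\hat\tau^O$. Otherwise report $\hat\tau^I$ on $\mathcal A$ and $\hat\tau^L$ off $\mathcal A$, clipped at $\pm2B/\sqrt M$. The constant is attained by letting $B$ grow and $d$ approach minimaxity slowly enough. For $\gamma=\infty$, triangles and bowties suffice.

## 5 The sixth-order phase and the plateau

The first consequence gives the exact range of validity of (1).

**Corollary 5.1.** *Uniformly over $n\ge1$ and $M\ge5$,*
$$
\mathcal R_{n,M}\asymp\min\{M^{-1},(nM^5)^{-1/6}\}.
$$
*As $M\to\infty$, the ratio $\mathcal R_{n,M}/\mathcal R^\bowtie_{n,M}$ tends to one if and only if $n/M\to\infty$. If $n/M\to\gamma<\infty$, its limit is less than one, and the deficit has order $\gamma^{-1/6}$ as $\gamma\to\infty$.*

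The rate does not depend on $n$ when $n\le M$. For $n=o(M)$ this eventually holds for the constant too.

**Theorem 5.2 (Finite saturation).** *Suppose $\lambda_+\le3$. There is an integer $n_0=n_0(\Lambda)\ge5$ such that $M\mathcal R_{n,M}\to\bar\sigma^2L^2$ whenever $n_0\le n=o(M)$. For each fixed $n<n_0$, the limit is strictly larger.*

The reason is that the ambiguity in $\lambda$ costs most at $|h|=1$, where long cycles determine $h$. At smaller $|h|$ there is room to absorb an error in $h$.

## 6 Discussion

The bowtie determines the exact risk only when the networks greatly outnumber their vertices. With fewer networks, the hardest parameters have signal of the same order as the recovery threshold. In the setting of Theorem 5.2, the leading risk attained with $n_0$ networks cannot be improved until order $M$ networks are available.

We do not determine $n_0$, and $G(\nu,0)$ for $\nu<n_0$ is characterized but not evaluated in closed form. The attaining estimator uses posterior sampling and exhaustive least squares, so it is not computationally efficient. Sparse networks would need a separate analysis.

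# Supplement

We use the following published results.

**(J) Signed subgraph counts** [10]. Under $P_0$, with $p$ converging in $(0,1)$, the variables $N_H^{-1/2}\sum_{F\cong H}Y_F$ converge jointly for fixed graphs $H$ without isolated vertices. For connected $H$ the limits are independent standard normals $\xi_H$. If $H$ has $m_i$ components of type $H_i$, the limit is $\prod_i\mathrm{He}_{m_i}(\xi_{H_i})/\sqrt{m_i!}$, where $\mathrm{He}_m$ is the probabilists' Hermite polynomial.

**(H) Hypercontractivity** [14, Chapter 9]. A multilinear polynomial $f$ of degree $k$ in independent centered variables of bounded kurtosis satisfies $\|f\|_4\le C^k\|f\|_2$. By interpolation, for each $\eta>0$ there is $r>2$ such that $\|f\|_r\le(1+\eta)^k\|f\|_2$.

**(T) Convex concentration** [18]. Under a product law on $\{0,1\}^N$, a convex $1$-Lipschitz function on $\mathbb R^N$ differs from its median by more than $t$ with probability at most $4e^{-t^2/4}$.

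**(EK) Gaussian free energy** [7, Theorem 1 and Proposition 3]. Fix $h$ and $\lambda$, and put $R=x\cdot X/M$ and
$$
\tilde\ell(x)=\exp\sum_{i<j}\big(bx_ix_j\xi_{ij}+b^2x_ix_jX_iX_j-\tfrac12b^2x_i^2x_j^2\big).
$$
Then $M^{-1}\mathbb E\log\mathbb E_x\tilde\ell(x)\to\sup_{m\ge0}\{\psi_\lambda(sm)-sm^2/4\}$. Moreover, for every $X$ and every attainable overlap $m$,
$$
\mathbb E_\xi\log\mathbb E_x[\tilde\ell(x)\mathbf 1_{R=m}]\le\sum_i\hat\psi(s|m|,smX_i)-\frac{Msm^2}4+C,\tag{4}
$$
where $\hat\psi(r,t)=\mathbb E_\xi\log\mathbb E_{x_1}\exp(\sqrt r\xi x_1+tx_1-rx_1^2/2)$. This is their proposition with $q=|m|$ and $\epsilon\downarrow0$.

## S1 Proofs of Lemma 2.1 and Proposition 4.2

*Proof of Lemma 2.1.* We have $\psi_\lambda(r)=r/2-\mathsf I(r)$, where $\mathsf I(r)$ is the mutual information between $X_1$ and $O=\sqrt rX_1+\xi$. The bound $\mathsf I(r)\le\frac12\log(1+r)$ gives $s_c\le1$ on letting $r\downarrow0$. Also $\mathsf I(r)$ is at most the entropy $\mathsf H\le\lambda^{-1}\log(2e\lambda)$ of $X_1$. Taking $r=4\mathsf H$ gives $s_c\le4\mathsf H$.

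Put $\kappa=\max(1,\lambda/3)$. Since $\lambda^{k-1}\le(2k-1)!!\,\kappa^k$, we have $\mathbb Ee^{tX_1}\le e^{\kappa t^2/2}$. The Donsker–Varadhan inequality, applied to the posterior, gives
$$
\mathbb E\{\mathbb E(X_1\mid O)^2\}\le2\kappa\mathsf I(r)\le\kappa r .
$$
The left side equals $2\psi_\lambda'(r)$ by the I-MMSE identity [9]. Hence $\psi_\lambda(r)\le\kappa r^2/4$ and $s_c\ge1/\kappa$.

Finally, $s_c$ is an infimum of continuous functions, so it is upper semicontinuous. Thus $\mathcal U$ is closed and bounded. ∎

Write $\mathsf B(\pi)$ for the Bayes risk of a prior $\pi$.

**Lemma S1.1.** *Consider a continuous target on a compact metric parameter space. Suppose the observation is a real sequence whose finite-dimensional laws are weakly continuous in the parameter. Then the minimax risk equals $\sup_\pi\mathsf B(\pi)$, and it is approached by bounded continuous functions of finitely many coordinates.*

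*Proof.* Let $\mathcal D$ be this class of functions. The integrated risk is affine and weakly continuous in $\pi$, and convex and sup-norm continuous in $d\in\mathcal D$. The priors form a compact convex set, so Sion's theorem [17] interchanges $\inf_{\mathcal D}$ and $\sup_\pi$. As $\mathcal D$ is dense in $L^2$ of each marginal law, the infimum for fixed $\pi$ is $\mathsf B(\pi)$. The unrestricted minimax risk lies between the two equal quantities. ∎

*Proof of Proposition 4.2.* When $\nu=\infty$, $U_3$ reveals $h$. Each Bayes risk is then an average of conditional Bayes risks given $h$, so priors with a single value of $h$ suffice.

For $0<s<1$, the sequence $W$ reduces by sufficiency to one normal observation of precision $\gamma\mathcal I(s)$. The largest Bayes risk is therefore $s\,\mathsf r\{\gamma\mathcal I(s),\Lambda_s\}$. For $s=1$ and $\gamma>0$, $W$ determines $\lambda$. For $s=1$ and $\gamma=0$, the largest risk is $\mathsf r(0,\Lambda_1)$. This is at most the supremum over $s<1$, because $\Lambda_1\subset\Lambda_s$. ∎

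**Lemma S1.2.** *$G(\nu,\gamma)$ is the supremum of $\mathsf B(\pi)$ over finitely supported priors on $\mathcal U^\circ$. If $\nu=\infty$, these priors may be taken to have a single value $h\neq0$.*

*Proof.* Let $0<\rho<1$. The observations (3) at $(\rho h,\lambda)$ can be generated from those at $(h,\lambda)$ by multiplying the $k$th coordinates by $\rho^k$ and adding independent noise. The image $\pi_\rho$ of $\pi$ under $h\mapsto\rho h$ therefore has $\mathsf B(\pi_\rho)\ge\rho^2\mathsf B(\pi)$.

Its support is a compact subset of $\mathcal U^\circ$ with $|h|\le\rho$. On this set the laws are continuous in total variation, provided that $\nu<\infty$ or $h$ is fixed. The risk functions of rules bounded by $\lambda_+$ are thus equicontinuous. Moving $\pi_\rho$ to a fine net of its support changes its Bayes risk arbitrarily little. Now let $\rho\uparrow1$. ∎

## S2 Proof of Theorem 3.1

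### S2.1 Overlaps on the two sides of the threshold

Put $\Gamma(\zeta)=\prod_{i<j}(1+\zeta x_ix_jX_iX_j)$. Since $\mathbb E(Y_{ij}\mid X)=bX_iX_j$,
$$
\mathbb E\{\ell(x)\mid X\}=\Gamma(b^2)\le e^{sMR^2/2}.\tag{5}
$$

**Lemma S2.1.** *Let $(p,h,\lambda)\to(p_0,h_0,\lambda_0)$ as $M\to\infty$, and put $s_0=h_0^2$.*

*(a) If $s_0<s_c(\lambda_0)$ and $\delta>0$, there is $c>0$ such that, for large $M$, the event*
$$
\mathcal G=\{(X,A):\mathbb E_x[\ell(x)\mathbf 1_{|R|>\delta}]\le e^{-cM}\}
$$
*has probability at least $1-e^{-cM}$.*

*(b) If $s_0>s_c(\lambda_0)$, there is $\delta>0$ such that a posterior draw $x$ satisfies $|R|>\delta$ with probability tending to one.*

*Proof.* For $0\le u\le1$, let $\Phi_u=\log\mathbb E_x[\ell(x)e^{uMR^2}]$. Define $\tilde\Phi_u$ likewise with $\tilde\ell$.

*Concentration.* Changing one edge changes $\Phi_u$ by $O(M^{-1/2})$. Changing one true label changes $MR^2$ by $O(1)$ and, under the natural coupling, alters $O(\sqrt M)$ edges in expectation. It therefore changes $\mathbb E(\Phi_u\mid X)$ by $O(1)$. Two applications of McDiarmid's inequality give
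$$
\mathbb P(|\Phi_u-\mathbb E\Phi_u|>tM)\le4e^{-ct^2M}.\tag{6}
$$

*Comparison with Gaussian noise.* Uniformly in $x$,
$$
\log\ell(x)=\sum_{i<j}\big(bx_ix_jY_{ij}-\tfrac12b^2x_i^2x_j^2Y_{ij}^2\big)+O(\sqrt M).
$$
Write $Y_{ij}=bX_iX_j+\epsilon_{ij}$. Given $X$, the $\epsilon_{ij}$ are independent, bounded and centered, with variance $1+O(|b|)$. By Hoeffding's inequality and a union bound over the $3^M$ values of $x$, replacing $Y_{ij}^2$ by $1$ costs $O(\sqrt M)$ in expectation.

Next replace the $\epsilon_{ij}$ by $\xi_{ij}$, one at a time. The second and third derivatives in each variable are $O(b^2)$ and $O(|b|^3)$, so each replacement costs $O(|b|^3)$. Thus $\mathbb E\Phi_u=\mathbb E\tilde\Phi_u+O(\sqrt M)$.

Write $x=\sqrt\lambda z$ and $X=\sqrt\lambda Z$. For fixed $z$ and $Z$, the exponent in $\tilde\Phi_u$ and the log prior weight have derivatives $O(M+\sqrt M\|(\xi_{ij})\|_{\rm op})$ in $(h,\lambda)$. Changing one $Z_i$ changes $\tilde\Phi_u$ by $O(1)$. Hence $\mathbb E\tilde\Phi_u/M$ is Lipschitz in $(h,\lambda)$, uniformly in $M$, and we may evaluate it at $(h_0,\lambda_0)$.

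*Part (a).* The summands in (4) are bounded and have mean $\psi_{\lambda_0}(s_0|m|)$. By symmetry they depend on $X_i$ only through $|X_i|$. There are at most $2M+1$ overlaps, and each restricted log-partition function is $O(\sqrt M)$-Lipschitz in $(\xi_{ij})$. Gaussian concentration therefore gives
$$
\mathbb E\tilde\Phi_u\le M\sup_{m\ge0}\{\psi_{\lambda_0}(s_0m)-s_0m^2/4+um^2\}+O(\sqrt{M\log M}).
$$
If $s_0>0$, the supremum vanishes for $u=s_0\{1-s_0/s_c(\lambda_0)\}/4>0$. If $s_0=0$, Hoeffding's inequality gives $\tilde\Phi_u\le C$ for small $u>0$.

In both cases (6) gives $\Phi_u\le u\delta^2M/2$ outside an exponentially unlikely event. This implies $\mathbb E_x[\ell(x)\mathbf 1_{|R|>\delta}]\le e^{-u\delta^2M/2}$.

*Part (b).* By (EK) and (6), $M^{-1}\log\mathcal L_\lambda$ converges in probability to some $\phi>0$. Choose $\delta$ with $s_0\delta^2/2<\phi$. By (5) and Markov's inequality, $\mathbb E_x[\ell(x)\mathbf 1_{|R|\le\delta}]/\mathcal L_\lambda\to0$ in probability. ∎

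### S2.2 The likelihood expansion

In this subsection norms refer to $P_0$, while $\mathbb P$ and $\mathbb E$ refer to the model at $(p,v,\lambda)$. We may assume $h\ne0$. Put $a^2=\mathcal I(s)/M$ and $D=\lfloor\sqrt M\rfloor$, and fix $\bar s\in(h_0^2,1)$. Let $\mathcal L_{\lambda,k}$ be the part of (2) with $|F|=k$, and let $\mathcal L_\lambda^{\le D}=\sum_{k\le D}\mathcal L_{\lambda,k}$.

**Step 1: counting even graphs.** Let $c_{k,j}$ be the number of even edge sets with $k\ge1$ edges and excess $j$. To count them, choose the $k-j$ vertices, then positive half-degrees $d_i$ with sum $k$, then a pairing of the half-edges. Since $(2k-1)!!/\prod_i(2d_i)!\le k!$,
$$
c_{k,j}\le\binom M{k-j}\binom{k-1}jk!\le M^k\frac{(k^2/M)^j}{j!}.\tag{7}
$$
For $k\le D$, orthonormality now gives
$$
\|\mathcal L_{\lambda,k}\|_2^2\le Cs^k,\qquad
\|\mathcal L_{\lambda,k}-\mathcal L_{\lambda',k}\|_2^2\le Ck^2s^k/M.\tag{8}
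$$
The second norm vanishes for $k<6$.

For every $k$ we also have $\sum_jc_{k,j}\le(eM)^k$. This follows from (7) if $k\le M$, and from counting all sets of $k$ edges if $k>M$. Hence
$$
\|\mathcal L_{\lambda,k}\|_2^2\le(e\lambda_+^2s)^k\qquad(k\ge1).\tag{9}
$$

**Step 2: truncation.** We claim that
$$
\|\mathcal L_\lambda-\mathcal L_\lambda^{\le D}\|_1=o(a^2).\tag{10}
$$
For complex $|\zeta|\le\bar s/M$, the inequality $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$ gives $|\Gamma(\zeta)|\le Ce^{\bar sMR^2/2}$. The variables $x_iX_i$ are independent, bounded and centered, with variance one. Since $\bar s<1$, Bernstein's inequality provides $\delta>0$ such that
$$
\mathbb E\,\mathbb E_x\big[(1+MR^2)e^{\bar sMR^2/2}\mathbf 1_{|R|\le\delta}\big]\le C.\tag{11}
$$

Take $\mathcal G$ from Lemma S2.1(a) and put $\tilde{\mathcal L}(A)=\mathbb E_x[\ell(x)\mathbf 1_{\mathcal G}(x,A)]$. Then $0\le\tilde{\mathcal L}\le\mathcal L_\lambda$ and $\|\mathcal L_\lambda-\tilde{\mathcal L}\|_1\le e^{-cM}$. By (5),
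$$
\|\tilde{\mathcal L}\|_2^2\le\mathbb E[\mathbf 1_{\mathcal G}\mathcal L_\lambda]
\le e^{-cM}+\mathbb E\,\mathbb E_x[\Gamma(b^2)\mathbf 1_{|R|\le\delta}].
$$

Let $\Gamma^{\le D}$ be the Taylor polynomial of $\Gamma$ of degree $D$. Then $\mathbb E\,\mathbb E_x\Gamma^{\le D}(b^2)=\|\mathcal L_\lambda^{\le D}\|_2^2$, and Cauchy's estimate gives
$$
|\Gamma(b^2)-\Gamma^{\le D}(b^2)|\le C(s/\bar s)^De^{\bar sMR^2/2}.
$$
Both $|\Gamma^{\le D}(b^2)|$ and $|\mathcal L_\lambda^{\le D}|$ are at most $M^{CD}=e^{o(M)}$. Also $|R|>\delta$ has prior probability at most $2e^{-cM}$. Together with (11), these bounds give
$$
\|\tilde{\mathcal L}\|_2^2\le\|\mathcal L_\lambda^{\le D}\|_2^2+Ce^{-cD},\qquad
\mathbb E_0\tilde{\mathcal L}\mathcal L_\lambda^{\le D}\ge\|\mathcal L_\lambda^{\le D}\|_2^2-Ce^{-cD}.
$$
Thus $\|\tilde{\mathcal L}-\mathcal L_\lambda^{\le D}\|_2\le Ce^{-cD}$ and $\|\tilde{\mathcal L}\|_2\le C$. This proves (10) when $h_0\neq0$. When $h_0=0$, (9) bounds its left side by $(Cs)^{D/2}=o(s^6/M)$.

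**Step 3: negative moments.** We claim that
$$
\mathbb E_0\mathcal L_\lambda^{-r}\le C_r\qquad\text{for every }r>0.\tag{12}
$$
Let $\langle\cdot\rangle$ denote the posterior average over $x$. By (5), (11) and Lemma S2.1(a),
$$
\mathbb E[\min(\mathcal L_\lambda,1)M\langle R^2\rangle]\le C .
$$
Given $A$, the vector $X$ has the posterior law, so $\mathbb E(\langle R^2\rangle\mid A)=M^{-2}\sum_{i,j}\langle x_ix_j\rangle^2$. Also $\mathbb P(\mathcal L_\lambda<1/4)\le1/4$. For a large constant $C$, the set
$$
\mathcal B=\Big\{A:\mathcal L_\lambda\ge1/4,\ \sum_{i,j}\langle x_ix_j\rangle^2\le CM\Big\}
$$
therefore has $\mathbb P(\mathcal B)\ge1/2$. Since $\mathbb P(\mathcal B)\le e^{-cM}+\|\tilde{\mathcal L}\|_2P_0(\mathcal B)^{1/2}$, it follows that $P_0(\mathcal B)\ge c$.

With $p_{ij}=p+vx_ix_j$, extend $\log\mathcal L_\lambda$ to real arrays $A$ by
$$
f(A)=\log\mathbb E_x\prod_{i<j}\Big(\frac{p_{ij}}p\Big)^{A_{ij}}\Big(\frac{1-p_{ij}}{1-p}\Big)^{1-A_{ij}}.
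$$
This function is convex, and $\partial_{ij}f=v\sigma^{-2}\langle x_ix_j\rangle+O(1/M)$. Its gradient thus has bounded Euclidean norm on $\mathcal B$.

The maximum of the tangent planes of $f$ at points of $\mathcal B$ is a convex $C$-Lipschitz minorant of $f$. It is at least $-\log4$ on $\mathcal B$. By (T), its median is at least $-C$, and $P_0(\log\mathcal L_\lambda<-C-t)\le4e^{-ct^2}$. This proves (12).

**Step 4: the joint limit.** Fix $\lambda'$ and put $\Delta_\lambda=(\mathcal L_\lambda^{\le D}-\mathcal L_{\lambda'}^{\le D})/a$. By (8), its degree-$k$ part has $L^2$ norm at most $Ck\bar s^{(k-6)/2}$. By (H), $\Delta_\lambda$ is bounded in $L^r$ for some $r>2$. These summable bounds, with (8) and (10), also allow us to apply (J) degree by degree.

An even graph of excess zero is a union of vertex-disjoint cycles, and $N_{C_k}\sim M^k/(2k)$. By (J) and the identity $\sum_mt^m\mathrm{He}_m(\xi)/m!=e^{t\xi-t^2/2}$, these graphs contribute $\mathcal L^\infty$. By (7), all other graphs contribute $o(1)$ to $\mathcal L_\lambda$. This proves (a).

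An even graph of excess one has one vertex of degree four and all others of degree two. It is therefore a figure-eight together with vertex-disjoint cycles. Graphs of larger excess contribute $o(1)$ to $\Delta_\lambda$, again by (7). Thus (J) gives, jointly in $\lambda$,
$$
(\mathcal L_{\lambda'},\Delta_\lambda)\Rightarrow\big(\mathcal L^\infty,(\lambda-\lambda')\mathcal L^\infty\xi\big),\qquad
\xi=\sum_H\Big(\lim a^{-1}b^{|H|}\sqrt{N_H}\Big)\xi_H ,\tag{13}
$$
where $H$ ranges over figure-eights. By the definition of $\mathcal I$, the squared coefficients sum to one; only the bowtie remains if $h_0=0$. Hence $\xi$ is standard normal and independent of $\mathcal L^\infty$.

**Step 5: square roots and products.** Put $\mathcal L^*=(\mathcal L_{\lambda'}+a\Delta_\lambda)_+$. By (10),
$$
\|\sqrt{\mathcal L^*}-\sqrt{\mathcal L_\lambda}\|_2^2\le\|\mathcal L^*-\mathcal L_\lambda\|_1=o(a^2).
$$
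Moreover $|\sqrt{\mathcal L^*}-\sqrt{\mathcal L_{\lambda'}}|/a\le|\Delta_\lambda|/\sqrt{\mathcal L_{\lambda'}}$. By (12) and Hölder's inequality, the right side is bounded in $L^r$ for some $r>2$. Since $a\Delta_\lambda/\mathcal L_{\lambda'}\to0$ in probability,
$$
\frac2a\big(\sqrt{\mathcal L_\lambda}-\sqrt{\mathcal L_{\lambda'}}\big)-\frac{\Delta_\lambda}{\sqrt{\mathcal L_{\lambda'}}}\longrightarrow0\quad\text{in }L^2(P_0).
$$
Now (13), uniform integrability and $\mathbb E\mathcal L^\infty=1$ prove (b).

They also show that, under $\lambda'$, the variables $T_\lambda=2(\sqrt{\mathcal L_\lambda/\mathcal L_{\lambda'}}-1)/a$ converge jointly to $(\lambda-\lambda')\xi$, with their second moments. Their squares are therefore uniformly integrable. The identity $\mathbb E_{\lambda'}(1+aT_\lambda/2)^2=1$ gives $\mathbb E_{\lambda'}T_\lambda=-a\mathbb E_{\lambda'}T_\lambda^2/4$. For $n$ independent copies $T_{\lambda,l}$, Taylor expansion yields
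$$
2\sum_l\log(1+aT_{\lambda,l}/2)=a\sum_l(T_{\lambda,l}-\mathbb E_{\lambda'}T_\lambda)-\tfrac12na^2\,\mathbb E_{\lambda'}T_\lambda^2+o_P(1).
$$
Lindeberg's theorem proves (c). ∎

## S3 Proof of Theorem 4.1

### S3.1 Lower bounds

Fix $p$ with $\sigma=\bar\sigma$. The Bayes risk of a finite prior is the expectation, under a reference law, of a nonnegative continuous function of the likelihood ratios. If these ratios converge in law, Fatou's lemma bounds the lower limit of the Bayes risk by the Bayes risk of the limit experiment.

For $\gamma<\infty$, take a prior from Lemma S1.2.

- If $\nu<\infty$, then $\gamma=0$. The product of $\nu$ independent copies of $\mathcal L^\infty$ is the likelihood ratio of (3) relative to $h=0$, so Theorem 3.1(a) applies.
- If $\nu=\infty$, Theorem 3.1(c) applies with $J=\gamma\mathcal I(s)$.

In both cases $\liminf M\mathcal R_{n,M}\ge4\bar\sigma^2G(\nu,\gamma)$.

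For $\gamma=\infty$, put $\rho=(nN_6)^{-1/12}$ and $v=\sigma\rho y$ with $y>0$ fixed. Then $s\to0$ and $n\mathcal I(s)/M\to y^{12}$. Theorem 3.1(c), with finite priors on $\Lambda$, gives
$$
\liminf\rho^{-2}\mathcal R_{n,M}\ge4\bar\sigma^2\sup_{y>0}y^2\mathsf r(y^{12},\Lambda)=4\bar\sigma^2K_6L^{5/3}.\tag{14}
$$
The equality follows by substituting $z=Ly^6$.

### S3.2 Bounds for the three candidates

**Lemma S3.1 (Motif statistics).** *Let $H$ be a cycle or figure-eight with $k$ edges and excess $j\in\{0,1\}$. Uniformly over $\Xi$,*
$$
\mathbb E(\hat m_H-\lambda^jv^k)^2\le\frac{C(1+s^k/M)}{nM^{k-j}}.
$$
*If $h$ is bounded, the variables $\sqrt{nN_H}\,\sigma^{-k}(\hat m_H-\lambda^jv^k)$ converge jointly to independent standard normals.*

*Proof.* For one network, let $\Sigma_d$ be the sum of $Y_{F'}$ over all copies $F$ of $H$ and all $F'\subset F$ with $k-d$ edges. Put $\eta=(\hat p-p)/\sigma$, and let bars denote averages over networks. Then
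$$
N_H\sigma^{-k}\hat m_H=\sum_{d=0}^k(-\eta)^d\,\overline\Sigma_d .\tag{15}
$$

Substitute $Y_{il}=bX_iX_l+\epsilon_{il}$. Given $X$, the products $\epsilon_S$ are orthogonal. The coefficient of $\epsilon_S$ in $\Sigma_d$ is $O(M^{k-j-|V(S)|}|b|^{k-d-|S|})$. All sets $S$ of one isomorphism type therefore contribute a conditional second moment of at most
$$
CM^{k-j+d}\,M^{\operatorname{ex}(S)-j}\,s^{k-d-|S|}.\tag{16}
$$
Every subgraph $S$ of $H$ has $\operatorname{ex}(S)\le j$. The inequality is strict if $S$ is nonempty and proper.

For $d=0$, the empty set contributes $N_Hb^k$ times a bounded U-statistic of the labels, with mean $\lambda^j$ and variance $O(1/M)$. Hence
$$
\Sigma_0=N_Hb^k\lambda^j+\sum_{F\cong H}\epsilon_F+\text{a centered term of variance }O\{M^{k-j-1}(1+s^k)\}.
$$

For $d\ge1$, (16) and (H), applied given $X$, yield $\|\overline\Sigma_d\|_4^2\le CM^{k-j+d}(1+s^k)$. The sum $\sum_eY_e$ is centered and has every $L^r$ norm $O(M)$. The Marcinkiewicz–Zygmund inequality then gives $\|\eta\|_r\le C_r/(M\sqrt n)$. By Hölder's inequality, the terms $d\ge1$ in (15) have second moment $O\{n^{-1}M^{k-j-1}(1+s^k)\}$. This proves the moment bound.

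For bounded $h$, only $\sum_F\epsilon_F$ survives normalization. Use common uniform variables to couple $A$ with a graph of law $P_0$, independent of $X$, whose standardized edges are $Y^0_e$. Given $X$, the differences $\epsilon_F-Y_F^0$ are centered and orthogonal, with second moments $O(|b|)$. We may thus replace $\epsilon_F$ by $Y^0_F$. The normal limit follows from (J) if $n$ is bounded. If $n\to\infty$, it follows from orthonormality, (H) and Lyapunov's theorem. ∎

Consequently, if $\gamma<\infty$ and $(p,h,\lambda)$ converges, then $(\hat U,\hat W)$ converges to (3) in finite-dimensional distributions.

**Lemma S3.2 (Outer candidate).** *There is an estimator $\hat\tau^O$, based on one network, with $\sup_\Xi M^2\mathbb E(\hat\tau^O-\tau)^4\le C$. Along any sequence with $|h|\to\infty$, it satisfies $M\mathbb E(\hat\tau^O-\tau)^2\to0$.*

*Proof.* Put $\theta=\lambda v$. Let $\mathcal Z$ consist of the vectors in $\{0,\pm1\}^M$ that take each value at least $c_0M$ times. For small $c_0$, we have $Z\in\mathcal Z$ except with exponentially small probability, and we work on this event. Minimize $\sum_{i<j}(A_{ij}-p'-\theta'z_iz_j)^2$ over $|p'|,|\theta'|\le1$ and $z\in\mathcal Z$. Call the minimizer $(\tilde p,\tilde\theta,\tilde z)$ and put $\hat\tau^O=2\tilde\theta$.

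Let $Q$ be the fitted mean array minus the true one, and let $\Pi_z$ project onto the span of the arrays $1$, $zz^\top$ and $ZZ^\top$. The least-squares inequality gives $\|Q\|\le2\|\Pi_{\tilde z}\{A-\mathbb E(A\mid Z)\}\|$. By Hoeffding's inequality, for any set $\mathcal S$ determined by $Z$,
$$
\mathbb P(\tilde z\in\mathcal S,\ \|Q\|^2>t\mid Z)\le6|\mathcal S|e^{-ct}.\tag{17}
$$

Each true class meets some fitted class in at least $c_0M/3$ vertices, and conversely. The array $Q$ is constant within each such intersection and between any two of them. Hence $\{p-\theta,p,p+\theta\}$ is within Hausdorff distance $C\|Q\|/M$ of its fitted counterpart. The same holds for the set $\{p,p+\theta\}$ of within-class values. Comparing the midpoints of these sets gives
$$
|\tilde p-p|+|\tilde\theta-\theta|\le C\|Q\|/M.\tag{18}
$$
The fourth-moment bound follows from (17) with $\mathcal S=\mathcal Z$.

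By (18), $|\theta|\,\|\tilde z\tilde z^\top-ZZ^\top\|\le C\|Q\|$. For full matrices, $\|zz^\top-ZZ^\top\|_F^2\ge\frac12|z-Z|^2|z+Z|^2$, and the diagonal contributes at most $M$. Therefore
$$
\min_\pm|\tilde z\pm Z|^2\le C\{1+\|Q\|^2/(M\theta^2)\}=O_P(1+M/h^2).
$$
If $|h|\to\infty$, then with probability tending to one $\tilde z$ lies within Hamming distance $o(M)$ of $\pm Z$. There are $e^{o(M)}$ such vectors, so (17) gives $\|Q\|^2=o_P(M)$. The second claim follows from (18) and the fourth-moment bound. ∎

**Lemma S3.3 (Intermediate candidate).** *There are a statistic $\hat\tau^I$ and an event $\mathcal A$, based on one network and independent randomization, with the following properties. If $(p,h,\lambda)$ converges, then $\sqrt M(\hat\tau^I-\tau)\mathbf 1_{\mathcal A}\to0$ in probability. If the limit of $(h,\lambda)$ is outside $\mathcal U$, then $\mathbb P(\mathcal A)\to1$.*

*Proof.* Split the vertices into $I_0,I_1,I_2$, with $|I_1|=|I_2|=\lfloor M^{3/4}\rfloor$. Take an $M^{-3}$-net of $\Xi$ with $O(M^9)$ points. At each point, draw labels on $I_0$ from the posterior given the subgraph on $I_0$. Replace zeros by independent random signs and normalize to a unit vector $u$.

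Let $\check p$ be the projected edge density on $I_0$, with $\check\sigma^2=\check p(1-\check p)$. For $i\notin I_0$ put
$$
w_i(u)=\check\sigma^{-1}\sum_{l\in I_0}(A_{il}-\check p)u_l,\qquad\alpha(u)=b\sum_{l\in I_0}X_lu_l=O(1).
$$
Condition on the labels, edges and candidates on $I_0$. We may assume $|\check p-p|\le M^{-3/4}$, which has probability tending to one.

For each $u$, the $w_i$ are then i.i.d. and uniformly sub-Gaussian. Given also $X_i$, the variable $w_i$ has mean $\alpha X_i+O(M^{-1/4})$ and variance $1+O(M^{-1/2})$. Its third and fourth cumulants are $O(M^{-1/2})$. Up to errors $O(M^{-1/4})$,
$$
\mathbb Ew_i^2=1+\alpha^2,\qquad\mathbb Ew_i^4=3+6\alpha^2+\lambda\alpha^4,\qquad
\sqrt M\,\mathbb E(A_{ij}-\check p)w_iw_j=\sqrt Mv\alpha^2.\tag{19}
$$

Choose the candidate $\hat u$ that maximizes $\sum_{i\in I_1}w_i(u)^2$. Bernstein's inequality and a union bound give $\alpha(\hat u)^2\ge\max_u\alpha(u)^2-o_P(1)$.

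Using $\hat u$, let $t_2$, $t_4$ and $t_*$ be the averages of $w_i^2-1$, $w_i^4$ and $(A_{ij}-\check p)w_iw_j$ over the vertices or pairs in $I_2$. Set
$$
\mathcal A=\{t_2\ge1/\log M\},\qquad\hat\tau^I=2t_*(t_4-3-6t_2)/t_2^3\quad\text{on }\mathcal A.
$$
The conditional variances of $t_2$, $t_4$ and $\sqrt Mt_*$ are $O(|I_2|^{-1}+M|I_2|^{-2})=O(M^{-1/2})$. Together with (19), this proves the first claim.

At the nearest net point, the joint law of the labels $Z$ and the edges is within total variation $O(1/M)$ of the true law. If the limit is outside $\mathcal U$, Lemma S2.1(b) shows that the corresponding draw has overlap bounded away from zero. The random signs change this overlap by $O_P(M^{-1/2})$. Thus $\max_u\alpha(u)^2\ge c$ with probability tending to one, and $\mathbb P(\mathcal A)\to1$. ∎

### S3.3 Attainment for finite $\gamma$

Fix $\varepsilon>0$. By Lemma S1.1, choose $d$ with risk at most $G(\nu,\gamma)+\varepsilon$ on $\mathcal U$, and use the estimator of Section 4.2. Put $t=\sqrt M|\tau|$ and $e_O=\sqrt M|\hat\tau^O-\tau|$. All losses below are multiplied by $M$. By Lemma S3.2,
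$$
\omega(B):=\limsup_M\sup_{t\ge B/2}\mathbb Ee_O^2\longrightarrow0\qquad(B\to\infty).
$$

The outer branch contributes at most $\omega(B)+o(1)$ if $t\ge B/2$. If $t<B/2$, its use forces $e_O>B/2$, so it contributes at most $4\mathbb Ee_O^4/B^2\le C/B^2$.

Consider the other branch. If $t>2B$, its use forces $e_O\ge t/2$, and its loss is at most $4t^2\le16e_O^2$.

If $t\le2B$, its loss is bounded and clipping cannot increase it. Pass to a subsequence along which $(p,h,\lambda)$ converges. By Lemma S3.3, the contribution from $\mathcal A$ vanishes. The contribution from $\mathcal A^c$ also vanishes if the limit is outside $\mathcal U$. If the limit is in $\mathcal U$, Lemma S3.1 bounds it by
$$
\lim M\mathbb E(\hat\tau^L-\tau)^2\le4\bar\sigma^2\{G(\nu,\gamma)+\varepsilon\}.
$$

Averaging over the auxiliary randomization does not increase the risk. Hence
$$
\limsup M\mathcal R_{n,M}\le4\bar\sigma^2\{G(\nu,\gamma)+\varepsilon\}+17\,\omega(B)+C/B^2 .
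$$
Let $B\to\infty$ and $\varepsilon\downarrow0$.

### S3.4 Attainment for $\gamma=\infty$

Put $\rho=(nN_6)^{-1/12}$ and $y=v/(\sigma\rho)$. Let $\hat v=\hat m_{C_3}^{1/3}$ and $\hat y=\hat v/(\hat\sigma\rho)$. Lemma S3.1 gives
$$
\mathbb E(\hat v^3-v^3)^2\le C\{\rho^6(nM)^{-1/2}+v^6/n\},\qquad
\mathbb E(\hat m_\bowtie-\lambda v^6)^2\le C(\rho^{12}+v^{12}/n).\tag{20}
$$
For $v\neq0$ define $e_v=|\hat v^3/v^3-1|+|\hat m_\bowtie/v^6-\lambda|$. Since $y^2/n\le C(M/n)^{5/6}$,
$$
y^2\,\mathbb Ee_v^2\le Cy^{-4}+o(1)\qquad\text{uniformly for }|y|\ge1.\tag{21}
$$

Let $\hat\lambda$ be the projection of $\hat m_\bowtie/\hat v^6$ onto $\Lambda$, or any point of $\Lambda$ if $\hat v=0$. We have $|\hat v-v|\le\frac43|v|e_v$. Also $|\hat\lambda-\lambda|\le Ce_v$, by direct calculation if $e_v\le1/2$ and by boundedness otherwise. The inverse estimator $2\hat v\hat\lambda$ thus has error at most $C|v|e_v$.

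Apply Lemma S1.1 to the observation $(y,\lambda y^6+\xi)$, with $|y|\le2B$ and target $y\lambda$. By the identity in (14), some bounded continuous rule $d$ has risk at most $K_6L^{5/3}+\varepsilon$. Choose a continuous $\chi:\mathbb R\to[0,1]$ that equals one on $[-B,B]$ and zero outside $(-2B,2B)$. Use
$$
\hat\tau=\chi(\hat y)\,2\hat\sigma\rho\,d(\hat y,\hat W_6)+\{1-\chi(\hat y)\}\,2\hat v\hat\lambda .
$$
By convexity, its loss is at most the same combination of the two losses.

Suppose $y\to y_0\in\mathbb R$. By (20), $\hat y\to y_0$ in probability and $\hat y$ is bounded in $L^6$. Both losses, divided by $\rho^2$, are therefore uniformly integrable. Lemma S3.1 gives $\hat W_6\Rightarrow\lambda y_0^6+\xi$ along subsequences on which $\lambda$ converges. By (21), the upper limit of $\rho^{-2}\mathbb E(\hat\tau-\tau)^2$ is at most
$$
\chi(y_0)\,4\bar\sigma^2(K_6L^{5/3}+\varepsilon)+\{1-\chi(y_0)\}CB^{-4}.
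$$

If instead $|y|\to\infty$, then $\chi(\hat y)>0$ eventually forces $e_v\ge1/2$. The normalized loss is then at most $Cy^2e_v^2$ in all cases, and its mean vanishes by (21). Letting $B\to\infty$ and $\varepsilon\downarrow0$ matches (14). ∎

## S4 Proofs of Corollary 5.1 and Theorem 5.2

*Proof of Corollary 5.1.* By Lemma 2.1, $\Lambda_s=\Lambda$ for small $s$. Hence $G(\nu,\gamma)\ge G(\infty,\gamma)>0$. The rate follows by passing to subsequences, using (1) for bounded $M$ and Theorem 4.1 otherwise. If $\gamma=0$, the ratio tends to zero.

For $0<\gamma<\infty$, the ratio tends to $G(\infty,\gamma)/G^\circ$, where
$$
G^\circ=\sup_{t>0}t\,\mathsf r(\gamma t^6/8,\Lambda)=(8/\gamma)^{1/6}K_6L^{5/3}.
$$
With $t=s(1-s)^{-1/3}$ we have $\mathcal I(s)=t^6/8$, so
$$
s\,\mathsf r\{\gamma\mathcal I(s),\Lambda_s\}\le\min\{(1-s)^{1/3}G^\circ,\ sL^2/4\}.
$$
Splitting at $s=2G^\circ/L^2$ shows that the limit ratio is at most $1-c\min(1,\gamma^{-1/6})$.

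Conversely, $\mathsf r(J,\Lambda)\le1/J$, so the supremum defining $G^\circ$ may be restricted to $t\le C\gamma^{-1/6}$. In this range $s\le t$, and $\Lambda_s=\Lambda$ for large $\gamma$. The limit ratio is then at least $(1-C\gamma^{-1/6})^{1/3}$. ∎

*Proof of Theorem 5.2.* Here $\mathcal U=[-1,1]\times\Lambda$ and $G(\infty,0)=L^2/4$. Also $G(\nu,0)$ is nonincreasing in $\nu$. By Theorem 4.1, it suffices to prove $G(4,0)>L^2/4$, and $G(\nu,0)\le L^2/4$ for some finite $\nu$. Let $\bar\lambda$ be the midpoint of $\Lambda$. Since $\lambda_+<3\lambda_-$, we have $L<\bar\lambda$.

*Four networks do not suffice.* Let $\lambda$ be uniform on $\{\lambda_-,\lambda_+\}$. Independently, let $h=0$ with probability $\delta$ and $h=\sqrt{1-\delta}$ otherwise. Under $h=0$, the likelihood ratio of the second value in (3) is $\mathcal L=e^{\mu\xi-\mu^2/2}$, where
$$
\mu^2=4\sum_{k\ge3}\frac{(1-\delta)^k}{2k}=2\log(1/\delta)+O(1).
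$$
The data carry no information about $\lambda$, so the Bayes risk is
$$
\frac{L^2}4(1-\delta)^2+\bar\lambda^2\delta(1-\delta)\,\mathbb E\frac{(1-\delta)\mathcal L}{\delta+(1-\delta)\mathcal L}.
$$
Since $\mathcal L/\delta\asymp e^{\mu\xi}$, the expectation tends to $1/2$ as $\delta\downarrow0$. The Bayes risk is therefore $L^2/4+\delta(\bar\lambda^2-L^2)/2+o(\delta)$, which exceeds $L^2/4$ for small $\delta$.

*Finitely many networks suffice.* Write $h=\tanh u$ and $h'=\tanh u'$. The squared distance between the standardized means in (3) is $\nu\varrho^2$, where
$$
\varrho^2=\sum_{k\ge3}\frac{(h^k-h'^k)^2}{2k}
=\log\cosh(u-u')-\frac{(h-h')^2}2-\frac{(h^2-h'^2)^2}4 .
$$
In particular $\varrho\le|u-u'|$.

Fix $\varepsilon>0$. There is $c_\varepsilon>0$ such that $\varrho^2\ge c_\varepsilon|u-u'|$ whenever $|u-u'|\ge\varepsilon$. Indeed, the subtracted terms are bounded, which handles large $|u-u'|$. They tend to zero when $|u|\to\infty$ with $|u-u'|$ bounded. The remaining pairs form a compact set on which $\varrho>0$.

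Let $\hat h=\tanh\hat u$, where $\hat u$ maximizes the likelihood over a grid of spacing $\sqrt{c_\varepsilon\varepsilon}/2$. Consider a grid point $u'$ with $|u'-u|\ge\varepsilon$, at distance $\varrho$ from the truth. The grid point nearest to $u$ is at distance $\varrho_0\le\varrho/2$.

The difference of their log-likelihoods is normal, with mean $-\nu(\varrho^2-\varrho_0^2)/2$ and standard deviation at most $\sqrt\nu(\varrho+\varrho_0)$. It is nonnegative with probability at most $\exp(-\nu c_\varepsilon|u'-u|/32)$. These probabilities are summable, so $\hat u$ exists almost surely.

The logarithmic derivative of $\operatorname{sech}^2$ is at most two in absolute value. Hence $|h'-h|\le(1-|h|)(e^{2|u'-u|}-1)$, and
$$
\frac{\mathbb E(\hat h-h)^2}{(1-|h|)^2}\le(e^{2\varepsilon}-1)^2+\sum_{|u'-u|\ge\varepsilon}e^{(4-\nu c_\varepsilon/32)|u'-u|}.
$$
Choose $\varepsilon$ small and then $\nu$ large, so that the right side is at most $L^2/(4\bar\lambda^2)$ for all $u$. For every $|h|<1$ and $\lambda\in\Lambda$,
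$$
\|\bar\lambda\hat h-h\lambda\|_2\le\bar\lambda\|\hat h-h\|_2+|h|L/2\le L/2 .
$$
Every prior on $\mathcal U^\circ$ thus has Bayes risk at most $L^2/4$. Lemma S1.2 gives $G(\nu,0)\le L^2/4$. ∎
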